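# When lookout freezes: The resolution limit of distance-based anomaly detection in light tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lookout* and other distance-based anomaly detectors use isolation as a proxy for low density. We determine when this proxy works, for iid samples in $\mathbb R^m$, $m\ge2$, with a smooth, asymptotically homogeneous log density. If the limiting contours are not concentric spheres in the detector's metric, then a detector that is monotone in neighbour distances can recover the $k=o(n)$ most anomalous observations if and only if $k/(\log n)^{m-1}\to\infty$. If these contours are also real analytic, every such detector has recall tending to zero below that scale, whatever its bandwidth. For spherical unimodal densities and the Gaussian kernel, the recall for $1\ll k\ll(\log n)^{m-1}$ has a freezing transition at an explicit bandwidth. In that setting lookout's quantile bandwidth gives limiting recall $1-1/e$ throughout $1\ll k\le n^{1/2-\varepsilon}$. Finally, under a bound on second derivatives, a corrected lookout finds even the single most anomalous observation, for any contour shape.

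## 1 Introduction

The lookout algorithm of Kandanaarachchi and Hyndman (2022) flags the observations with the smallest leave-one-out kernel density estimates. Hyndman, Kandanaarachchi and Turner (2026) choose its bandwidth to be a quantile of the Rips death diameters, and support this choice by consistency in mean integrated squared error. As they point out, that criterion says little about the tails, which are where the algorithm is used.

In this paper we ask whether the flagged observations are the anomalous ones. The answer applies well beyond lookout. For non-spherical light-tailed data, nearest neighbour and kernel detectors share a sharp resolution limit, which no choice of bandwidth can move. We locate this limit, compute what happens below it in the exceptional spherical case, and show how to get past it.

### 1.1 Anomalies, surprisals and recall

Let $Y_1,\dots,Y_n$ be iid in $\mathbb R^m$, $m\ge2$, with law $\mu$ and density $f=e^{-\psi}$. Write $L=\log n$. The *surprisal* of $Y_i$ is $S_i=\psi(Y_i)$, and its *surprisal probability* is $p_i=\bar G(S_i)$, where $\bar G(s)=\mathbb P(S_1\ge s)$. The anomalies at level $\alpha$ are the observations with $p_i<\alpha$, roughly those with the $k=n\alpha$ largest surprisals.

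**Definition 1 (Recall).** Let $A_k$ index the $k=k_n$ largest surprisals. A *detector* returns a set $\hat A_k$ of $k$ indices, and its *recall* is $\mathrm{Rec}=|A_k\cap\hat A_k|/k$. It is *consistent* if $\mathrm{Rec}\to1$ in probability.

### 1.2 Light-tailed densities

We assume A1 throughout, and A2 only for the corrected algorithm.

**A1** The density is positive and continuous, and $\psi$ is $C^1$ outside a bounded set. There are $\tau>0$ and a positive $C^1$ function $q$ on $\mathbb R^m\setminus\{0\}$, with $q(ty)=t^\tau q(y)$ for $t>0$, such that $\nabla\psi(y)=\nabla q(y)+o(|y|^{\tau-1})$ as $|y|\to\infty$.

**A2** Outside a bounded set, $\psi$ is $C^2$ and $\|\nabla^2\psi(y)\|=O(|y|^{\tau-2})$.

Both hold for nondegenerate Gaussians and for $f\propto e^{-|y|^\tau}$. They also hold for $f\propto\exp(-\sum_jy_j^4)$ and for the skewed hyperbolic densities $f\propto\exp(b\cdot y-\sqrt{1+|y|^2})$, $0<|b|<1$.

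Let $q_0$ be the minimum of $q$ on the unit sphere, and $\mathcal E$ the set of unit vectors attaining it. These are the directions in which the contours reach furthest. Let $\nu$ be the probability measure on the sphere with density proportional to $q^{-m/\tau}$. If $q$ is real analytic and nonconstant on the sphere, then $\nu(\mathcal E)=0$. This is so for the last two examples in every linear coordinate system.

### 1.3 Lookout and other distance-based detectors

Let $d_1\le\dots\le d_{n-1}$ be the finite Rips death diameters in degree zero, that is, the edge lengths of the minimal spanning tree. With bandwidth matrix $hI_m$, the leave-one-out estimates are
$$f_{-i}=\frac1{(n-1)h^{m/2}}\sum_{j\ne i}K\Big(\frac{Y_j-Y_i}{\sqrt h}\Big).$$
The current lookout takes $h=d_{\gamma(n-1)}$ for a fixed $\gamma\in(0,1)$, after an optional linear standardization. Its generalized Pareto step is a monotone function of $f_{-i}$, so it sets the number of points flagged but not their order.

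Let $D_{ij}$ be the distance from $Y_i$ to its $j$th nearest neighbour, and let $\bar D_{ij}$ be the root mean square of $D_{i1},\dots,D_{ij}$.

**Definition 2 (Distance-based detector).** We say that $Y_i$ is *more isolated* than $Y_l$ if $D_{ij}>D_{lj}$ for all $j\le n/2$ and $\bar D_{ij}>\bar D_{lj}$ for all $j\le n-1$. A detector is *distance-based* if, whenever it flags an observation, it flags every more isolated one.

A distance-based detector may be tuned using the data, or even using $f$. Examples include ranking by the $j$th neighbour distance or the mean of the first $j$ distances, for $j\le n/2$, and ranking by the distance to measure $\bar D_{ij}$. Lemma 7 shows that ranking by $f_{-i}$ is another example, for the usual kernels and every bandwidth.

Distances may be computed after a data-dependent linear map $Q_n$, provided $Q_n/\|Q_n\|$ converges in probability to a constant invertible matrix. Linear maps preserve A1 and $A_k$, so we work in coordinates where this limit is the identity. The objects $q$, $\mathcal E$ and $\nu$ refer to those coordinates.

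### 1.4 Main results

**Theorem 3 (Resolution limit).** *Assume A1, with $q$ nonconstant on the unit sphere, and let $1\le k=o(n)$.*

*(a) A consistent distance-based detector exists if and only if $k/(\log n)^{m-1}\to\infty$.*

*(b) If $k=o((\log n)^{m-1})$, every distance-based detector satisfies $\limsup\mathbb E\,\mathrm{Rec}\le\nu(\mathcal E)$. In particular, its recall tends to zero if $q$ is real analytic.*

For the spherical case, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Set
$$W_0=\Gamma_1,\qquad W_a=\Big(\sum_{j}\Gamma_j^{-1/a}\Big)^{-a}\quad(0<a<1),\qquad W_a=1\quad(1\le a\le\infty),$$
and
$$\Omega(a)=\mathbb E\min\{1,\,W_a/\mathbb EW_a\}.$$
For $a<1$ the variable $W_a\le\Gamma_1$ is nondegenerate. Hence $\Omega(a)<1$ exactly when $a<1$, and $\Omega(0)=1-1/e$. Put $g_n=\tau q_0^{1/\tau}L^{1-1/\tau}$.

**Theorem 4 (Freezing transition).** *Assume A1, with $f$ a nonincreasing function of $|y|$, and let $k\to\infty$. Flag the $k$ smallest $f_{-i}$, using the Gaussian kernel and no rescaling.*

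*(a) Suppose $k=o(L^{m-1})$, and $h$ is deterministic with $hg_n^2=o(L)$ and*
$$\frac{hg_n^2}{\log(L^{m-1}/k)}\to a\in[0,\infty].$$
*Then $\mathrm{Rec}\to\Omega(a)$ in probability.*

*(b) Suppose $k\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$, and $h=d_{\gamma(n-1)}$. Then $\mathrm{Rec}\to1-1/e$ in probability.*

For standard Gaussian data, $hg_n^2=o(L)$ just means $h\to0$. The critical bandwidth is $\log(L^{m-1}/k)/(2L)$, which is far larger than any negative power of $n$.

Algorithm 1 in Section 4 adds a mean-shift term to $-\log f_{-i}$ and takes its bandwidth from one of the largest death diameters.

**Theorem 5 (Corrected lookout).** *Assume A1 and A2. Flagging the $k$ largest scores $\hat S_i$ of Algorithm 1 is consistent for every sequence $1\le k\le n^{1/3}$. Moreover, $\max_i|\hat p_i/p_i-1|\to0$ in probability, where the maximum is over the extreme observations to which the algorithm assigns a probability $\hat p_i$.*

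### 1.5 Earlier work

At a fixed level $\alpha$, consistency is known for nearest neighbour scores (Zhao and Saligrama 2009) and for kernel level sets (Cadre et al. 2013). Gu et al. (2019) analyse distance scores under a separation condition on the anomalies. Cai et al. (2011) estimate extreme level sets, but for regularly varying densities. Hyndman and Frazier (2026) justify empirical surprisal probabilities assuming that the fitted model orders the tail correctly. Theorems 3 and 4 describe how that ordering fails for kernel estimates.

Extreme nearest neighbour distances in light tails were studied by Penrose (1998) for the Gaussian, by Gupta and Iyer (2010) for other radial densities, and by Hsing and Rootzén (2005) for planar densities with non-circular contours. The length scales below, and the role of the slope of $\psi$, are familiar from those papers. Here we compare the whole profile of neighbour distances with the true surprisal.

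The mechanism in Theorem 4 is that of the random energy model (Derrida 1981; Ben Arous et al. 2005). Biroli and Mézard (2024) found it in kernel estimates when the dimension grows like $\log n$. Ours occurs in fixed dimension, at the edge of the sample. The correction in Algorithm 1 is the local log-linear likelihood estimate of Loader (1996) and Hjort and Jones (1996). Our contributions to it are the bandwidth and the guarantee at the extreme observations.

### 1.6 Outline of the paper

Sections 2, 3 and 4 prove Theorems 3, 4 and 5 respectively. Section 5 discusses their scope.

## 2 Lower and upper bounds on the recall

We rescale so that $q_0=1$. The positive constants $c$ and $C$ may change between lines, and "whp" means with probability tending to one.

### 2.1 Preliminary estimates

For a large level $s$, put
$$R=s^{1/\tau},\qquad g=\tau s/R.$$
Asymptotically, these are the largest radius of the contour $\{\psi=s\}$ and the smallest slope of $\psi$ on it.

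Integrating A1 along rays gives $\psi(y)=q(y)+o(|y|^\tau)$. So $\psi=q+o(s)$ uniformly on $B(0,C'R)$, for any fixed $C'$. Where $\psi\asymp s$, we have $|y|\asymp R$ and $|\nabla\psi|\asymp g$, and the radial derivative of $\psi$ is $(1+o(1))\tau\psi(y)/|y|$. In particular,
$$\max(\psi,s/4)\ \text{ is $Cg$-Lipschitz on }B(0,C'R).\tag{1}$$

Substituting $z=\psi(ru)$ in polar coordinates shows that $(S_1,Y_1/|Y_1|)$ has joint density
$$(1+o(1))\,\tau^{-1}q(u)^{-m/\tau}z^{m/\tau-1}e^{-z}\qquad(z\to\infty),\tag{2}$$
uniformly in $u$. Thus the direction of an observation with large surprisal has law close to $\nu$, and $\bar G(z)\sim c_fz^{m/\tau-1}e^{-z}$ for a constant $c_f>0$.

In Sections 2 and 3, define $s$ by $n\bar G(s)=k$. Then $s\to\infty$ and $s\le(1+o(1))L$, with $s\sim L$ if $k=n^{o(1)}$. Also $\psi\ge-s$ for large $n$. From (2),
$$n\bar G(s+x)\sim ke^{-x}\quad(x\text{ fixed}),\qquad n\bar G(s-x)\le Cke^{3x}\quad(x\ge0),\tag{3}$$
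and
$$\lambda:=ne^{-s}g^{-m}\asymp k/s^{m-1}.\tag{4}$$
Up to constants, $\lambda$ is the expected number of observations in a ball of radius $1/g$ on the contour. When $\lambda$ is small, the density changes by a large factor between an anomaly and its nearest neighbour.

**Lemma 6.** *Let $\Gamma_{ij}=n\mu(B(Y_i,D_{ij}))$. Conditionally on $Y_i$, for $M\ge4$,*
$$\mathbb P(\Gamma_{ij}<j/M\text{ for some }j)\le1/M,\qquad \mathbb P(\Gamma_{ij}>Mj\text{ for some }j)\le5e^{-M/16}.$$
*For fixed $J$, the vector $(\Gamma_{ij})_{j\le J}$ converges in law to $(\Gamma_j)_{j\le J}$. For $\varepsilon>0$, the probability that $|\Gamma_{ij}/j-1|>\varepsilon$ for some $j>J$ tends to zero as $J\to\infty$, uniformly in $n$.*

*Proof.* The $\Gamma_{ij}/n$ are the order statistics of $n-1$ uniform variables. Their empirical distribution function $H$ satisfies $\mathbb P(\sup_tH(t)/t\ge M)=1/M$ (Daniels 1945), which gives the first bound. The event $\Gamma_{ij}>Mj$ requires a binomial variable of mean at least $Mj/2$ to be less than $j$. By Chernoff's inequality its probability is at most $e^{-Mj/16}$, and we sum over $j$. The last claim follows in the same way. The convergence in law is the Poisson limit of the binomial. ∎

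**Lemma 7.** *Let $K(u)=\phi(|u|^2)$, where $\phi$ is convex and decreases to zero, as for the Gaussian and Epanechnikov kernels. Break ties at $f_{-i}=0$ in favour of larger $D_{i1}$. Then flagging the $k$ smallest $f_{-i}$ is distance-based, for any choice of $h$.*

*Proof.* Let $Y_i$ be more isolated than $Y_l$. Put $x_j=D_{ij}^2/h$, $z_j=D_{lj}^2/h$ and $c_j=-\phi'(x_j+)$. Convexity gives
$$\sum_j\big(\phi(z_j)-\phi(x_j)\big)\ge\sum_jc_j(x_j-z_j).$$
The $c_j$ are nonnegative and nonincreasing, and the partial sums of $x_j-z_j$ are positive. Summation by parts gives $f_{-i}<f_{-l}$ unless $c_1=0$. If $c_1=0$ then $f_{-i}=0$, and $Y_i$ is again ranked ahead of $Y_l$. ∎

### 2.2 Comparing balls centred on the same contour

For $0<\delta<1/2$, let $\mathcal U_\delta$ be the set of unit vectors with $q(u)\ge(1-\delta)^{-\tau}$. The next lemma shows that a point in one of these short directions is better surrounded than an equally surprising point in a long direction, at every scale well above $1/g$.

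**Lemma 8.** *Fix $\delta$ and put $\epsilon=\delta/4$. There is an open neighbourhood $\mathcal V$ of $\mathcal E$ in the sphere with the following property. Given $\omega,\Lambda>0$, there is $t_0$ such that, for all large $s$, all $r\ge t_0/g$, and all $y,z$ with*
$$|\psi(y)-s|\le\omega,\quad|\psi(z)-s|\le\omega,\quad y/|y|\in\mathcal V,\quad z/|z|\in\mathcal U_\delta,$$
*we have $|y|-|z|\ge\delta R/3$ and*
$$\mu\big(B(z,(1-\epsilon)r)\big)\ge\min\{\Lambda\,\mu(B(y,r)),\,3/4\}.$$

*Proof.* Choose $1<\theta_1<\theta_2<(1-\epsilon)/(1-\delta)$. We have $cR\le|z|\le(1-\delta+o(1))R$, so the radial derivative of $\psi$ at $z$ is at least $(1-o(1))g/(1-\delta)$. For $u\in\mathcal E$ we have $q(u)=1$ and $\nabla q(u)=\tau u$, because the tangential gradient vanishes at a minimum. By continuity we can choose $\eta>0$ and then $\mathcal V$, independently of $\omega$, so that for large $s$:

1. $|\nabla\psi|\le\theta_1g$ on $B(y,\eta R)$;
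2. $\eta R<|z|/2$, and $\psi$ falls at rate at least $\theta_2g/(1-\epsilon)$ along the segment of length $\eta R$ from $z$ towards the origin;
3. $|y|\ge(1-\zeta)R$, where $\zeta=\min\{\delta,(\theta_2-1)\eta\}/2$.

The third property gives the bound on $|y|-|z|$. Write $B_z=B(z,(1-\epsilon)r)$.

First let $2/g\le r\le\eta R$. Then $\mu(B(y,r))\le Ce^{-s}r^me^{\theta_1gr}$. The ball $B_z$ contains the ball of radius $1/g$ centred at distance $(1-\epsilon)r-1/g$ from $z$ along the segment. On that ball $\psi\le s+C-\theta_2gr$, so $\mu(B_z)\ge ce^{-s}g^{-m}e^{\theta_2gr}$. The ratio of the two masses is at least $c(gr)^{-m}e^{(\theta_2-\theta_1)gr}$. This exceeds $\Lambda$ for $gr\ge t_0$ if $t_0$ is large.

Next let $r=tR$ with $\eta\le t<1/\theta_2$. Now $B_z$ contains the unit ball about $(1-\theta_2t)z$, so
$$\mu(B_z)\ge\exp\{-s(1-\theta_2t)^\tau-o(s)\}.$$
Every $w\in B(y,r)$ has $|w|\le 3R$ and $|w|\ge(1-\zeta-t)R\ge(1-\theta_2t+\zeta)R$. Since $q(w)\ge|w|^\tau$,
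$$\mu(B(y,r))\le\exp\{-s(1-\theta_2t+\zeta)^\tau+o(s)\}.$$
The ratio is at least $e^{cs}$, uniformly in $t$.

Finally, if $r\ge R/\theta_2$, then $B_z$ contains $B(0,cR)$, whose mass tends to one. ∎

### 2.3 Upper bounding the recall

Fix $\delta$, $\omega\ge2$ and $M\ge8$, and apply Lemma 8 with $\Lambda=2M^2$.

- Call $Y_l$ *ordinary* if $|S_l-s|\le\omega$, its direction is in $\mathcal U_\delta$, $\Gamma_{lj}\le Mj$ for all $j$, and $\Gamma_{l,\lfloor n/2\rfloor}<3n/4$.
- Call $Y_i$ a *candidate* if $s-\omega\le S_i\le s-1$ and its direction is in $\mathcal V$.
- Call a candidate a *decoy* if $D_{i1}\ge t_0/g$ and $\Gamma_{ij}\ge j/M$ for all $j$.

**Lemma 9.** *Whp, every decoy is more isolated than every ordinary observation.*

*Proof.* Let $Y_i$ be a decoy and $Y_l$ be ordinary. For $j\le n/2$, Lemma 8 gives
$$n\mu\big(B(Y_l,(1-\epsilon)D_{ij})\big)\ge\min\{2Mj,3n/4\}>\Gamma_{lj}.$$
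Hence $D_{lj}<(1-\epsilon)D_{ij}$, and the same holds for $\bar D$.

For $j>n/2$, Minkowski's inequality gives, simultaneously for all observations,
$$\big|\bar D_{ij}-|Y_i|\big|\le\Big(\frac2n\sum_{v=1}^n|Y_v|^2\Big)^{1/2}=O_{\mathbb P}(1).$$
Since $|Y_i|-|Y_l|\ge\delta R/3$ and $R\to\infty$, whp $\bar D_{lj}<(1-c)\bar D_{ij}$ for all such pairs and all such $j$. These inequalities have a fixed relative margin, so they survive the standardization $Q_n$. ∎

*Proof of Theorem 3(b).* Here $\lambda\to0$. Choose $\omega$ by $e^\omega=e+5M/\nu(\mathcal V)$. By (2), the number of candidates is binomial with mean $(5+o(1))Mk$. By Chebyshev's inequality it is at least $2Mk$, except with probability at most $1/M$.

For a candidate, $n\mu(B(Y_i,t_0/g))=O(\lambda)\to0$. By Lemma 6, the expected number of candidates that are not decoys is at most $(5+o(1))k$. Markov's inequality now shows that there are at least $Mk\ge k$ decoys, with probability at least $1-6/M-o(1)$.

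On this event and that of Lemma 9, the detector flags no ordinary observation, since it would also have to flag every decoy. It remains to bound the expected proportion of $A_k$ that is not ordinary. There are three contributions.

- Directions outside $\mathcal U_\delta$ contribute $1-\nu(\mathcal U_\delta)+o(1)$, by conditioning on the surprisals and using (2).
- Surprisals outside $[s-\omega,s+\omega]$ contribute $O(e^{-\omega})$, by (3) and Chebyshev's inequality.
- Failures of the conditions on $\Gamma_{lj}$ contribute at most $5e^{\omega-M/16}+o(1)$, by Lemma 6.

Let $n\to\infty$ and then $M\to\infty$. This gives $\limsup\mathbb E\,\mathrm{Rec}\le1-\nu(\mathcal U_\delta)$, which decreases to $\nu(\mathcal E)$ as $\delta\to0$. ∎

*Proof of necessity in Theorem 3(a).* Since $q$ is nonconstant, $\nu(\mathcal E)<1$. By part (b), after passing to a subsequence it suffices to treat $k\asymp L^{m-1}$. Then $k\to\infty$ and $\lambda\asymp1$. Fix $\delta$ with $\nu(\mathcal U_\delta)>0$, and take $\omega=2$ and $M=100$. Let $N$ count the decoys, and let $N'$ count the ordinary observations with surprisal above $s+1$.

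We claim that $\mathbb E[NN']\ge ck^2$. Condition on $Y_1=y$ being a candidate, and on $Y_2=z$ having direction in $\mathcal U_\delta$ and surprisal in $(s+1,s+2]$. These requirements have probability of order $(k/n)^2$. The ball $B=B(y,t_0/g)$ has mass $O(1/n)$, so the other observations all avoid it with probability at least $c$. Condition on this too.

The last conditioning makes the distances from $y$ stochastically larger. It multiplies the mass of each ball about $z$ by at least $1-o(1)$, because a ball about $z$ that meets $B$ has radius at least $cR$ and hence mass much greater than $1/n$. The bounds of Lemma 6 therefore still apply to the other $n-2$ observations. Including $z$ among the neighbours of $y$ shifts their ranks by at most one, which changes the bound $1/M$ to $2/M$. So $Y_1$ is a decoy and $Y_2$ is ordinary with conditional probability at least $1-2/M-5e^{-M/16}-o(1)>1/2$. This proves the claim.

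Whp, $A_k$ contains every observation counted by $N'$ and no decoy, and $N,N'\le Ck$. By Lemma 9, the detector flags either all the decoys or no ordinary observation. Therefore, whp,
$$1-\mathrm{Rec}\ge\frac{\min(N,N')}k\ge\frac{NN'}{Ck^2}.$$
Both counts are bounded by a binomial variable of mean $O(k)$, so $NN'/k^2$ is uniformly integrable. Hence $\liminf\mathbb E(1-\mathrm{Rec})>0$. ∎

### 2.4 Lower bounding the recall

*Proof of sufficiency in Theorem 3(a).* Now $\lambda\to\infty$. Choose $j\to\infty$ with $j=o(\lambda)$, and flag the $k$ largest $D_{ij}$. Define $r$ by $ne^{-s}\operatorname{vol}B(0,r)=j$, so that $gr\to0$. Fix $\varepsilon>0$.

Suppose $S_i=s-x$ with $\varepsilon\le x\le 2s$. By (1),
$$n\mu(B(Y_i,r))\ge(1-o(1))je^{\min(x,3s/4)}\ge(1-o(1))je^{x/3}.$$
So $D_{ij}>r$ has conditional probability at most $\exp(-c_\varepsilon je^{x/3})$. Summing over unit intervals of $x$ with (3), the expected number of these observations with $D_{ij}>r$ is $o(k)$.

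If $s+\varepsilon\le S_i\le2s$, then $n\mu(B(Y_i,r))\le(1+o(1))je^{-\varepsilon}$, so $D_{ij}>r$ with conditional probability tending uniformly to one. The expected number of remaining observations is $O(\varepsilon k)+o(k)$.

As $\varepsilon$ is arbitrary, the sets $\{i:D_{ij}>r\}$ and $\{i:S_i>s\}$ differ in $o_{\mathbb P}(k)$ elements. Both therefore have size $k+o_{\mathbb P}(k)$, and they differ from $\hat A_k$ and $A_k$ respectively in $o_{\mathbb P}(k)$ elements. ∎

## 3 The freezing transition for spherical densities

In this section the hypotheses of Theorem 4 hold, so $s\asymp L$. We will show that a decreasing function of $f_{-i}$ behaves like $e^{S_i-s}$ multiplied by independent noise.

### 3.1 From noisy scores to recall

**Lemma 10.** *Let $V_1,\dots,V_n$ be scores such that the pairs $(S_i,V_i)$ are exchangeable, and let $W>0$ have finite mean. Suppose that:*

*(i) for each $\omega>0$, given $|S_1-s|,|S_2-s|\le\omega$, the pairs $(S_i-s,V_i)$, $i=1,2$, converge in law to independent copies of $(X,e^XW)$, where $X$ is independent of $W$ and has density proportional to $e^{-x}$ on $[-\omega,\omega]$;*

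*(ii) for each $v>0$, $\lim_{\omega\to\infty}\limsup_n\,(n/k)\,\mathbb P(S_1<s-\omega,\,V_1>v)=0$.*

*Then flagging the $k$ largest scores gives $\mathrm{Rec}\to\mathbb E\min\{1,W/\mathbb EW\}$ in probability. The same holds for any scores lying whp between two such families with the same $W$.*

*Proof.* For $v>0$ and $x\in[-\infty,\infty)$, we have in probability
$$\frac1k\#\{i:S_i>s+x,\ V_i>v\}\to\int_x^\infty e^{-z}\,\mathbb P(e^zW>v)\,dz.\tag{5}$$
Indeed, when the count is restricted to $|S_i-s|\le\omega$, condition (i) gives the limit of its mean and shows that its variance is $o(k^2)$. The restriction is then removed by (3) and (ii). The limit (5) also passes to sandwiched scores.

For $x=-\infty$ the integral is $\mathbb EW/v$, so the $k$th largest score tends to $\mathbb EW$. The $k$th largest surprisal is $s+o_{\mathbb P}(1)$. Since the limit in (5) is continuous, the recall tends to its value at $x=0$ and $v=\mathbb EW$, which is $\int_0^1\mathbb P(W/\mathbb EW>t)\,dt$. ∎

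### 3.2 Masses of balls near the contour

Write $F_y(r)=n\mu(B(y,r))$, and let $F=F_{y_0}$, where $\psi(y_0)=s$. Let $\eta=\eta_n\to0$ with $\eta\ge L^{-1/2}$.

**Lemma 11.** *Put $x=\psi(y)-s$. For large $n$, uniformly in $0<r\le\eta R$:*

*(a) $F_y(r)=(1+o(1))e^{-x}F(r)$ when $x$ is bounded;*

*(b) $F_y(r)\ge e^{|x|/8}F(r)$ whenever $x\le0$;*

*(c) $(1-o(1))g\le(\log F)'(r)\le m/r+(1+o(1))g$.*

*Proof.* By symmetry, take $y$ and $y_0$ on the same ray, with direction $u$. Translate a ball of radius $r$ along this ray. While its centre has $s/2\le\psi\le2s$, the derivative $u\cdot\nabla\psi$ at each point of the ball is $1+o(1)$ times its value at the centre. This proves (a), and gives $F_y\ge e^{|x|/2}F$ for $-s/2\le x\le0$.

For a radially nonincreasing density, $F_y(r)$ is nonincreasing in $|y|$ (Anderson 1955). So for $-2s\le x<-s/2$ we have $F_y\ge e^{s/4}F\ge e^{|x|/8}F$, which proves (b).

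The lower bound in (c) follows from the inclusion $B(y_0,r+t)\supset B(y_0-tu,r)$. For the upper bound, differentiate $F(r)=nr^m\int_{|v|\le1}f(y_0+rv)\,dv$ and use $|\nabla\psi|\le(1+o(1))g$. ∎

Since $F(1/g)\asymp\lambda\ge cL^{1-m}$ and $g\eta R\ge c\sqrt L$, part (c) gives $F(\eta R)\to\infty$. Also $F(\eta R)=o(n)$. Put $t_{ij}=F(D_{ij})$. We will use two consequences of the lemma.

First, when $x=S_i-s$ is bounded,
$$t_{ij}=(1+o(1))e^x\,\Gamma_{ij}\qquad\text{whenever }D_{ij}\le\eta R.\tag{6}$$
Two such observations have independent uniform directions, so whp their balls of radius $\eta R$ are disjoint. The Poisson limits in Lemma 6 then hold jointly and are independent.

Second, fix $\theta\in(0,1)$ and let $x=S_i-s$ be sufficiently negative. Apply part (b), and Lemma 6 with $M=\theta e^{|x|/8}$. Except with conditional probability at most $5\exp(-\theta e^{|x|/8}/16)$,
$$t_{ij}\le\theta j\qquad\text{for all }j\le F(\eta R)/\theta.\tag{7}$$
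By (3), condition (ii) of Lemma 10 holds provided that, for each $\theta$ and all large $n$, (7) implies $V_i\le2\theta$.

### 3.3 The two phases

*Proof of Theorem 4(a).* Here $\lambda\to0$ and $g\sim g_n$. Let $r_n=F^{-1}(1)$. Integrating Lemma 11(c) from $1/g$ gives $gr_n\sim\log(1/\lambda)\sim\log(L^{m-1}/k)$. Hence $a_n:=hg/r_n\to a$.

Define $\kappa(t)=\exp\{-F^{-1}(t)^2/(2h)\}$ for $0<t<n$, and $\kappa(t)=0$ for $t\ge n$. Then $f_{-i}$ is proportional to $T_i=\sum_j\kappa(t_{ij})$. With $r=F^{-1}(t)$,
$$a_n\log\frac{\kappa(1)}{\kappa(t)}=g(r-r_n)\,\frac{r+r_n}{2r_n}.$$
Since $gr_n\to\infty$, Lemma 11(c) yields
$$\Big(\frac{\kappa(t)}{\kappa(1)}\Big)^{a_n}\to\frac1t\ \text{ locally uniformly on }(0,\infty),\qquad\Big(\frac{\kappa(t)}{\kappa(1)}\Big)^{a_n}\le t^{-1+o(1)}\ \text{ on }[1,F(\eta R)].\tag{8}$$

As $hg^2=o(L)$, we may let $\eta\to0$ slowly enough that $\eta^2R^2/h\ge8L$. Also $\eta R\ge2r_n$ for large $n$. Neighbours further away than $\eta R$ then contribute to $T_i/\kappa(1)$ at most
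$$\frac{n\,\kappa(F(\eta R))}{\kappa(1)}\le\exp\Big(-\frac{\eta^2R^2}{4h}\Big).\tag{9}$$
This tends to zero. So does its $a_n$th power, which is at most $e^{-g\eta R/2}$.

*The frozen phase, $a<1$.* Take $V_i=(T_i/\kappa(1))^{-a_n}$. Then $1/V_i$ is the $\ell^{1/a_n}$ norm of the sequence $(\kappa(t_{ij})/\kappa(1))^{a_n}$. By (6) and (8), its first $J$ terms converge in law to $e^{-x}/\Gamma_j$, $j\le J$.

Fix $p\in(1,1/a)$. On the event that $\Gamma_{ij}\ge j/M$ for all $j$, the terms with $j>J$ and $D_{ij}\le\eta R$ have $\ell^p$ norm at most
$$\Big(\sum_{j>J}(cj/M)^{-p+o(1)}\Big)^{1/p},$$
once $J$ is large. This bounds their $\ell^{1/a_n}$ norm and vanishes as $J\to\infty$. The remaining terms are negligible by (9). Thus $V_i$ converges in law to $e^xW_a$, jointly for two observations as required in (i). Under (7), $V_i\le(\kappa(\theta)/\kappa(1))^{-a_n}\to\theta$, which gives (ii).

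*The averaging phase, $a\ge1$.* Put $I=\int_1^n\kappa(t)\,dt$ and $V_i=I/T_i$. By (8), $\kappa(t)/\kappa(1)\to t^{-1/a}$ locally uniformly. This limit is not integrable on $[1,\infty)$, so Fatou's lemma gives $I/\kappa(1)\to\infty$. Since $\kappa$ is monotone, for fixed $J$ and $\theta>0$,
$$\sum_{j>J}\kappa(\theta j)\sim I/\theta.\tag{10}$$
By (9), this remains true if the sum is restricted to $\theta j\le F(\eta R)$.

The first $J$ terms of $T_i$ total $O_{\mathbb P}(\kappa(1))=o_{\mathbb P}(I)$. For the others, use (6), (9) and the last claim of Lemma 6. With probability as close to one as we wish, their sum lies, up to $o(I)$, between two sums of the form (10) with $\theta=(1\pm2\varepsilon)e^x$. Hence $V_i\to e^x$ in probability, which is (i) with $W=1$. Under (7), equation (10) gives $V_i\le(1+o(1))\theta$, which gives (ii).

Lemma 10 completes both cases. ∎

### 3.4 The quantile bandwidth

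*Proof of Theorem 4(b).* As in Hyndman et al. (2026), $h=O_{\mathbb P}(n^{-1/m})$. Indeed, a fixed ball whp contains all but $(1-\gamma)n/3$ observations, and it can be covered by $(1-\gamma)n/3$ sets of diameter $O(n^{-1/m})$. So whp $h\le h_0:=Ln^{-1/m}$.

Let $T_i=\sum_j e^{-D_{ij}^2/(2h)}$, and take $V_i=F\big((-2h\log T_i)_+^{1/2}\big)$. The sum $T_i$ lies between its first term and $n$ times that term. So whp, for all $i$,
$$F\big((D_{i1}^2-2h_0L)_+^{1/2}\big)\le V_i\le F(D_{i1}).$$
By (6), the upper scores satisfy (i) with $W=\Gamma_1$. By (7), both bounding families satisfy (ii).

For $r\le1/g$ we have $F(r)\le Cne^{-s}r^m\le kL^Cr^m$. Hence, given that $S_i-s$ is bounded, $D_{i1}\ge k^{-1/m}L^{-C}$ whp. By Lemma 11(c), the logarithms of the two bounds then differ by at most
$$C\Big(\frac1{D_{i1}}+g\Big)\frac{h_0L}{D_{i1}}\le L^Cn^{-2\varepsilon/m}\to0.$$
So the lower scores also satisfy (i). Lemma 10 gives the limit $\mathbb E\min\{1,\Gamma_1\}=1-1/e$. ∎

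## 4 A corrected lookout algorithm

### 4.1 The mean-shift correction

If $\psi$ is locally linear, Gaussian smoothing multiplies $f$ by $\exp(h|\nabla\psi|^2/2)$. This factor varies around a non-spherical contour, and it is large at any bandwidth that avoids freezing. It can be removed because the kernel-weighted mean displacement of the neighbours estimates $-h\nabla\psi$.

**Algorithm 1 (Corrected lookout).** The inputs are the data, an integer $1\le\ell\le\sqrt{\log n}$, and an integer $k_0$ with $k_0\to\infty$ and $k_0=n^{o(1)}$.

1. Set $h=d_{n-\ell}^2$.
2. Compute $w_{ij}=\exp\{-|Y_j-Y_i|^2/(2h)\}$ and $T_i=\sum_{j\ne i}w_{ij}$.
3. Compute the mean shifts $\Delta_i=T_i^{-1}\sum_{j\ne i}w_{ij}(Y_j-Y_i)$.
4. Compute the scores
$$\hat S_i=-\log\frac{T_i}{(n-1)(2\pi h)^{m/2}}+\frac{|\Delta_i|^2}{2h}.$$
5. Let $\hat u$ be the $(k_0+1)$th largest score. For the $k_0$ largest scores, set $\hat p_i=(k_0/n)\,e^{-(\hat S_i-\hat u)}$.

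The algorithm uses neither $\tau$ nor $q$. Its last step is a generalized Pareto tail with shape zero and scale one, as (2) suggests.

In this section, $R$ and $g$ refer to the level $s=L$. Put $s_\pm=L\pm C_1\log L$, with $C_1$ large. By (2), whp every $S_i$ is at most $s_+$.

### 4.2 Bounds for the largest death diameters

**Lemma 12.** *Whp, $c\log L\le g\,d_{n-\ell}\le g\,d_{n-1}\le C\log L$.*

*Proof.* Define $s'$ by $n\bar G(s')=L^{3/4}$. Whp the number of observations with $s'\le S_i\le s'+1$ is of order $L^{3/4}$. By (1) and (4), each of them satisfies
$$n\mu(B(Y_i,r))\le CL^{-1/4}(gr)^me^{Cgr}\to0$$
when $gr=c\log L$ and $c$ is small. So whp more than $\ell$ observations have no neighbour within $r$, and $d_{n-\ell}\ge r$.

For large $n$, the set $\mathcal C=\{\psi\le s_-\}$ is star-shaped, and it has a $(1/g)$-net of $O(L^m)$ points. By (1), a ball of radius $1/g$ about a net point has mass at least $ce^{-s_-}g^{-m}\ge L/n$. Whp all these balls contain observations. As $\mathcal C$ is connected, those observations lie in one component at scale $5/g$. Finally, moving along its ray brings any point with $\psi\le s_+$ into $\mathcal C$ within distance $C(\log L)/g$. This gives the upper bound. ∎

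### 4.3 Bounds for the corrected surprisals

**Lemma 13.** *Under A1 and A2, whp $|\hat S_i-S_i|\le CL^{-1/2}$ for all $i$ with $S_i\ge L/4$, and $\hat S_i\le L/2+C\log L$ for all other $i$.*

*Proof.* By Lemma 12, it suffices to work uniformly over deterministic $h$ with $hg^2\asymp(\log L)^2$. For $\psi(y)\le s_+$, put
$$T(y)=\sum_{j=1}^ne^{-|Y_j-y|^2/(2h)},\qquad P(y)=\sum_{j=1}^n(Y_j-y)\,e^{-|Y_j-y|^2/(2h)}.$$

*Means.* Suppose $\psi(y)\ge L/4$, and write $b=\nabla\psi(y)$, so $|b|\asymp g$. By A2, the Hessian near $y$ is $O(g^2/L)$. For $g|v|\le(\log L)^3$, therefore,
$$f(y+v)=f(y)e^{-b\cdot v}\big(1+O((\log L)^6/L)\big).$$
For larger $|v|$ we have $e^{-b\cdot v}\le e^{Cg|v|}\le e^{|v|^2/(4h)}$, and $f(y+v)/f(y)$ obeys the same bound while $|v|\le cR$. These ranges make a relative contribution of at most $e^{-c(\log L)^4}$. For $|v|>cR$ the kernel is at most $e^{-cL^2/(\log L)^2}$, which is also negligible. Evaluating the Gaussian integrals gives
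$$\mathbb ET(y)=nf(y)(2\pi h)^{m/2}e^{h|b|^2/2}\big(1+O(L^{-1/2})\big),\qquad\frac{\mathbb EP(y)}{\mathbb ET(y)}=-hb+O(L^{-1/2}/g).\tag{11}$$
In particular, $\mathbb ET(y)\ge\exp\{c(\log L)^2-C\log L\}\ge L^{10}$.

If instead $\psi(y)<L/4$, then (1) applied on $B(y,1/g)$ gives $\mathbb ET(y)\ge n^{3/4}L^{-C}$.

*Fluctuations.* The summands of $T(y)$, and of each coordinate of $P(y)/\sqrt h$, are bounded by one. Their variances sum to at most $\mathbb ET(y)$. By Bernstein's inequality, each of these sums is within $\mathbb ET(y)/L$ of its mean, except with probability $2e^{-cL^8}$. The sums and their means are $nL^C$-Lipschitz in $(y,h)$. A union bound over a grid of mesh $n^{-3}$ makes the estimates uniform, up to a factor of two.

*Conclusion.* We have $T_i=T(Y_i)-1$ and $\Delta_i=P(Y_i)/T_i$. If $S_i\ge L/4$, then by (11) the first term of $\hat S_i$ is $S_i-h|b|^2/2+O(L^{-1/2})$. Also $\Delta_i=-hb+O(L^{-1/2}/g)$, so the second term is $h|b|^2/2+O(L^{-1/2})$. This proves the first claim.

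If $S_i<L/4$, put $\pi_j=w_{ij}/T_i$ for $j\ne i$. By Jensen's inequality,
$$\frac{|\Delta_i|^2}{2h}\le-\sum_j\pi_j\log w_{ij}=-\sum_j\pi_j\log\pi_j-\log T_i\le\log\frac n{T_i}.$$
Hence $\hat S_i\le2\log(n/T_i)+C\log L\le L/2+C\log L$. ∎

*Proof of Theorem 5.* Let $u_k$ be the $(k+1)$th largest surprisal. For $k\le n^{1/3}$, whp $u_k\ge0.6L$. By Lemma 13, an index in $A_k\setminus\hat A_k$ must then have $S_i\le u_k+2CL^{-1/2}$. Given $u_k$, the $k$ larger surprisals, in random order, are iid from the surprisal law conditioned to exceed $u_k$. By (2), each lies in this range with probability $O(L^{-1/2})$. Hence $\mathbb E\,\mathrm{Rec}\to1$.

Lemma 13 also gives $\hat u=u_{k_0}+o_{\mathbb P}(1)$. Since $k_0\to\infty$, it follows that $n\bar G(\hat u)/k_0\to1$ in probability. Since $k_0=n^{o(1)}$, the threshold $\hat u$ and the surprisals of the $k_0$ selected observations are all $(1+o_{\mathbb P}(1))L$. The formula $\bar G(z)\sim c_fz^{m/\tau-1}e^{-z}$ now gives, uniformly over these observations,
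$$p_i=(1+o_{\mathbb P}(1))\,\bar G(\hat u)\,e^{-(S_i-\hat u)}=(1+o_{\mathbb P}(1))\,\hat p_i.\qquad∎$$

## 5 Discussion and conclusions

In light tails, the distances from an extreme observation to its neighbours reflect the slope of the log density as well as its value. At levels $\alpha\ll(\log n)^{m-1}/n$ the slope dominates, and distance-based detectors favour the directions in which the contours reach furthest. This scale does not depend on $\tau$. It is the same for exponential tails, which crackle in the sense of Adler et al. (2014), as for Gaussian tails, which do not.

The results clarify two design choices in lookout. Standardization can remove the obstruction of Theorem 3, but only when the limiting contours are concentric ellipsoids. The quantile bandwidth is too small for the extremes even in the spherical case, where the Gaussian kernel misses a fraction $1/e$ of the anomalies over the range in Theorem 4(b). The largest death diameters supply a suitable scale, once the bias they introduce is corrected.

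Several limitations remain. We treat uncontaminated iid samples in fixed dimension, and A1 excludes power-law tails. Scores that compare an observation's density with those of its neighbours, such as the local outlier factor, need not satisfy Definition 2. The limits involve $\log\log n$ and may be approached slowly, and we have not tested Algorithm 1 numerically. Its bandwidth discards only $\ell-1$ death diameters, so a version that tolerates a positive proportion of gross outliers would require further work.
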